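# The Distribution of the Edge Count Identifies Finite Mixtures of Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Summary.** Suppose that an ensemble of $n$-vertex networks comes from at most $K$ planted partition models, each having at most $k$ classes to which vertices are assigned independently at random. We prove that, once $n$ exceeds a bound depending only on $K$ and $k$, boundedly many moments of the *number of edges* determine all role graphs and their frequencies among ensembles of this kind. No genericity or separation is assumed, and for fixed $K$ and $k$ polynomially many networks suffice for approximate recovery. In particular, the size forcing question of Sós has a positive answer within the class of step graphons. If class sizes are instead fixed, by scaling up a model of bounded size, and all edge probabilities are below one, then the distribution of the spectrum has the same power, even for cospectral role graphs. The proofs work by reduction modulo a prime. The resulting constants are computable but not explicit.

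## 1.1 Introduction

A collection of related networks often contains a few recurring patterns of connectivity among classes of actors. Each pattern is described by a small weighted *role graph*. Brandes, Lerner, Nagel, and Nick [6] asked how these structural trends can be found when the networks are unlabeled and without computing a role assignment for any of them. They replace each network by its spectrum and cluster the resulting vectors. Their guarantee requires the role graphs to have different spectra, and it yields a partition of the ensemble rather than the role graphs themselves. This leaves open how much of the role structure survives the passage to spectra.

We show that, at the level of the ensemble, all of it survives in the two settings below. In the first, a single number per network is enough, namely the number of edges, which is half the sum of the squared eigenvalues.

- **Random class memberships.** For all $K,k$ there are $m,n_0$ with the following property. For any one size $n\ge n_0$, two mixtures of at most $K$ models with at most $k$ classes have the same role graphs with the same frequencies as soon as the first $m$ moments of their edge counts agree (Theorem 4). For fixed $K,k$, recovery to accuracy $\varepsilon$ needs a number of networks, and time, polynomial in $n/\varepsilon$ (Theorem 5).
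- **Fixed class sizes.** In the setting analyzed in [6], where a model of bounded size is scaled up by a large factor, edge counts do not suffice. Spectra do, provided that no edge probability equals one (Theorem 7). This proviso cannot be omitted.

Earlier identifiability results for arbitrary numbers of classes use much richer data, such as the law of the whole graph [1] or the densities of individual subgraphs [3, 14, 11]. For instance, a model with $k\ge2$ classes is determined among all graphons by the densities of all graphs with at most $4k^2-k$ vertices [11]. Unlabeled networks have also been clustered by spectral moments [15]. The moments of the edge count, in contrast, only give sums of densities over all subgraphs with the same number of edges.

Sós asked in 2012 whether the edge count distributions of the samples of all sizes nevertheless determine a graphon (see [7]). This was confirmed for constant graphons by Csóka [8] and independently by Fox, Łuczak, and Sós, after work of Alon and of Sliacan on density $1/2$. Cooley, Kang, and Pikhurko [7] confirmed it for several families of two-step graphons. These are the results closest to ours. They compare special models with at most two classes against all graphons, whereas we compare any two step graphons, and any two finite mixtures of them.

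The main new ingredient is an identity over finite fields that expresses every subgraph density through moments of the edge count. Several classical ideas surround it. Cancelling the nontrivial orbits of a $p$-group was applied to graph properties in [16] and to subgraph counts in [9]. Proving statements in characteristic zero through finite fields is surveyed in [18]. The use of Hilbert's basis theorem and semialgebraic geometry to turn identifiability into polynomial learnability is due to Belkin and Sinha [2].

Sect. 1.2 fixes the model and Sect. 1.3 describes the recovery method. Its guarantees are proved in Sect. 1.4 for random class memberships and in Sect. 1.5 for fixed class sizes. Sect. 1.6 examines the assumptions by means of examples.

## 1.2 An Ensemble Model with Finitely Many Roles

All graphs are finite and simple, and $[k]=\{1,\dots,k\}$.

**Definition 1.** *A* role graph $R=(q,P)$ *consists of a probability vector $q\in[0,1]^k$ and a symmetric matrix $P\in[0,1]^{k\times k}$. The random graph $\mathcal G(n,R)$ on $[n]$ is obtained by drawing classes $\psi(1),\dots,\psi(n)$ independently from $q$ and then joining each pair $u<v$ independently with probability $P_{\psi(u)\psi(v)}$.*

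This is the stochastic block model or, in the language of graph limits, the sample of a step graphon. The *density* of a graph $F$ on $[r]$ in $R$ is

$$t(F,R)=\sum_{\phi\colon[r]\to[k]}\ \prod_{i=1}^r q_{\phi(i)}\prod_{ij\in E(F)}P_{\phi(i)\phi(j)} .$$

It is multiplicative over disjoint unions and is not affected by isolated vertices.

To *reduce* a role graph, delete its classes of weight zero and then merge classes with identical rows in $P$, adding their weights. Two role graphs are *equivalent* if their reductions differ only in the numbering of the classes. Equivalent role graphs generate the same random graphs. We use the uniqueness theorem for graph limits in the special case of step graphons, where equivalence is called weak isomorphism.

**Theorem 1 ([5], see also [13]).** *Two role graphs $R,R'$ are equivalent if and only if $t(F,R)=t(F,R')$ for every graph $F$.*

**Definition 2.** *A* profile $\theta=(w,R_1,\dots,R_K)$ *consists of a probability vector $w\in[0,1]^K$ and $K$ role graphs with $k$ classes each. The set of profiles is $\Theta_{K,k}$. The random graph $\mathcal G(n,\theta)$ is obtained by drawing $c$ from $w$ and then sampling $\mathcal G(n,R_c)$. Two profiles are* equivalent *if they give the same total weight to each equivalence class of role graphs.*

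Zero weights are allowed, so $K$ and $k$ are only upper bounds. We put $t(F,\theta)=\sum_c w_c\,t(F,R_c)$.

An *ensemble with profile $\theta$* consists of independent graphs $G_1,\dots,G_N$. They may all be drawn from $\mathcal G(n,\theta)$. Alternatively, as in [6], exactly $w_cN$ of them may be drawn from the $c$-th model. Our results hold under both conventions.

To measure accuracy we use transportation distances. Let

$$\delta(R,R')=\min_\pi\sum_{\alpha,\alpha',\beta,\beta'}\pi_{\alpha\alpha'}\pi_{\beta\beta'}\,|P_{\alpha\beta}-P'_{\alpha'\beta'}|,\qquad 
d(\theta,\theta')=\min_\omega\sum_{c,c'}\omega_{cc'}\,\delta(R_c,R'_{c'}),$$

where $\pi$ ranges over the couplings of $q$ and $q'$, and $\omega$ over those of $w$ and $w'$. The function $d$ is continuous and semialgebraic, and it vanishes exactly on equivalent pairs. The *recovery problem* is the following.

> From one invariant of each network in an ensemble with unknown profile $\theta\in\Theta_{K,k}$, compute a profile $\hat\theta$ with $d(\theta,\hat\theta)<\varepsilon$.

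## 1.3 Recovery Method

### 1.3.1 Intuition

Imagine a network made of blocks of sizes $Q_1\ll Q_2\ll\dots\ll Q_r$, where any two blocks are either completely joined or not joined at all. Its number of edges is a sum of products $Q_iQ_j$. If the sizes grow fast enough, this one number shows which blocks are joined.

In a random graph such configurations are swamped by others with the same number of edges. However, if the $Q_j$ are powers of a prime $p$, then the configurations that are not invariant under rotating the blocks come in orbits whose sizes are divisible by $p$. They disappear modulo $p$.

Real probabilities cannot be reduced modulo $p$ directly. But the statement that two profiles have the same edge count moments is a system of polynomial equations with integer coefficients. We will show that inequivalent real solutions for large $n$ would lead to solutions over a finite field, where the cancellation just described rules them out.

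### 1.3.2 Method

Let $X$ be the number of edges of $\mathcal G(n,\theta)$, and consider the binomial moments $B_e(\theta;n)=\mathbb E\binom Xe$. Knowing $B_1,\dots,B_m$ is the same as knowing the first $m$ moments of $X$. Their generating function is

$$\sum_{e\ge0}B_e(\theta;n)\,y^e=\sum_{c=1}^K w_c\sum_{\psi\colon[n]\to[k]}\ \prod_{u=1}^n q^c_{\psi(u)}\prod_{u<v}\bigl(1+yP^c_{\psi(u)\psi(v)}\bigr), \tag{1.1}$$

where $R_c=(q^c,P^c)$. Expanding the last product and sorting edge sets by the vertices they cover gives

$$B_e(\theta;n)=\sum_{v=0}^{2e}\binom nv\sum_{F\in\mathcal F_{v,e}}t(F,\theta). \tag{1.2}$$

Here $\mathcal F_{v,e}$ is the set of graphs on $[v]$ with $e$ edges and no isolated vertex (compare [7, Lemma 12]). The right side is a polynomial in $n$, and we use it to define $B_e(\theta;x)$ for real $x$.

The algorithm matches these moments. Primes occur only in its analysis.

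---

**Algorithm 1:** Role Graphs from Edge Counts

**Input:** edge counts $X_1,\dots,X_N$ of networks with $n$ vertices; integers $K,k,m,T$

**Result:** a profile $\hat\theta\in\Theta_{K,k}$

1. For $e=1,\dots,m$ compute $\hat B_e=\frac1N\sum_i\binom{X_i}{e}$.
2. Among the profiles whose entries are multiples of $1/T$, return one that minimizes $\max_{1\le e\le m}|B_e(\hat\theta;n)-\hat B_e|$.

---

### 1.3.3 Adaptation to Fixed Class Sizes

The analysis in [6] starts from a model with $b$ vertices and replaces each vertex by $\ell$ copies. The result is a random graph on $[b]\times[\ell]$ in which distinct vertices $(\alpha,u)$ and $(\beta,v)$ are joined independently with probability $P_{\alpha\beta}$, for a symmetric $b\times b$ matrix $P$. Its role graph is $P$ with uniform class weights. Unequal class sizes are expressed by repeated rows.

Let $\Theta^*_{K,b}\subseteq\Theta_{K,b}$ be the set of profiles with uniform class weights and all edge probabilities less than one. For $\theta\in\Theta^*_{K,b}$, let $\mathcal G^*(\ell,\theta)$ be the corresponding mixture of random graphs with $n=b\ell$ vertices, and let $M$ be its adjacency matrix. In place of the $B_e$ we use the spectral moments

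$$C_{\mathbf h}(\theta;\ell)=\mathbb E\prod_i\operatorname{tr}M^{h_i},$$

where $\mathbf h$ is a finite sequence of positive integers with sum $|\mathbf h|$. The adapted algorithm matches those with $|\mathbf h|\le m$ to their empirical averages. It searches over profiles with uniform class weights, with $w$ and the $P^c$ on the grid, and with edge probabilities at most $1-\varepsilon$.

## 1.4 Guarantees from Modular Arithmetic

We first reduce the comparison of profiles to the comparison of densities.

**Lemma 1.** *If $t(F,\theta)=t(F,\theta')$ for every graph $F$, then $\theta$ and $\theta'$ are equivalent.*

*Proof.* Each map $F\mapsto t(F,R)$ is a homomorphism from the monoid of graphs under disjoint union to $(\mathbb R,\cdot)$. By Theorem 1, two role graphs give the same homomorphism exactly when they are equivalent. Distinct homomorphisms are linearly independent by the Dedekind–Artin lemma. Hence each of them has the same total coefficient in $t(\cdot,\theta)$ as in $t(\cdot,\theta')$. □

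A *profile over a commutative ring* consists of vectors $w,q^1,\dots,q^K$ whose entries sum to one and of symmetric matrices $P^1,\dots,P^K$, all with entries in that ring. Densities are defined as before, and $B_e(\theta;n)$ is defined by (1.1). Equation (1.2) remains valid for positive integers $n$.

We will twice use the following *orbit principle*. If a finite $p$-group acts on a finite set, then the sum of an invariant function with values in a ring of characteristic $p$ equals its sum over the fixed points. Indeed, the size of every other orbit is divisible by $p$.

The next theorem recovers every density from edge count moments over a finite field.

**Theorem 2.** *Let $a\ge0$ be an integer, $p>a^2+2$ a prime, and $\mathbb F$ the field with $p^f$ elements. Let $F$ be a graph on $[r]$, $r\ge1$, with edges written as $ij$ where $i<j$. Put*

$$s_j=3^jf,\qquad Q_j=p^{s_j},\qquad n=a+Q_1+\dots+Q_r,$$

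*and for $J\subseteq E(F)$ put*

$$e(J)=\sum_{ij\in E(F)\setminus J}Q_iQ_j+\sum_{ij\in J}Q_i^2Q_j .$$

*Then every profile $\theta$ over $\mathbb F$ satisfies*

$$t(F,\theta)=\sum_{J\subseteq E(F)}(-1)^{|J|}\,B_{e(J)}(\theta;n). \tag{1.3}$$

*Proof.* Both sides are linear in $w$, so it suffices to treat a single role graph $(q,P)$. Recall that $z^{p^s}=z$ for $z\in\mathbb F$ whenever $f$ divides $s$.

Split $[n]$ into $a$ single vertices and blocks $V_1,\dots,V_r$ of sizes $Q_1,\dots,Q_r$. The $p$-group $\prod_j\mathbb Z/Q_j\mathbb Z$ rotates the blocks independently. It thereby acts on the maps $\psi$ in (1.1) and preserves their summands. By the orbit principle, only maps that are constant on each block need to be counted.

Such a map is a pair $\chi\colon[a]\to[k]$, $\phi\colon[r]\to[k]$. Abbreviate $z_{ij}=P_{\phi(i)\phi(j)}$. As $q_\alpha^{Q_j}=q_\alpha$, the summand of $(\chi,\phi)$ is $\prod_u q_{\chi(u)}\prod_j q_{\phi(j)}$ times

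$$Y(y)=\prod_{u<v\le a}\bigl(1+yP_{\chi(u)\chi(v)}\bigr)\prod_{j=1}^r\Bigl[(1+yz_{jj})^{\binom{Q_j}2}\prod_{u\le a}\bigl(1+yP_{\chi(u)\phi(j)}\bigr)^{Q_j}\prod_{i<j}(1+yz_{ij})^{Q_iQ_j}\Bigr].$$

We sort the factors of $Y$ by the base-$p$ digits of their exponents. With $\rho=(p-1)/2$ we have

$$\binom{Q_j}{2}=\rho\sum_{s_j\le s<2s_j}p^s .$$

The intervals $[s_j,2s_j)$ are disjoint and do not contain zero. The numbers $s_j+s_i$ and $s_j+2s_i$ with $i<j$ lie strictly between $s_j$ and $2s_j$. They are pairwise distinct by the uniqueness of ternary expansions. Hence $Y=\prod_{s\ge0}g_s(y)^{p^s}$, where

$$g_s(y)=\begin{cases}
\prod_{u<v\le a}(1+yP_{\chi(u)\chi(v)}) & \text{if } s=0,\\
(1+yz_{jj})^\rho\prod_{u\le a}(1+yP_{\chi(u)\phi(j)}) & \text{if } s=s_j,\\
(1+yz_{jj})^\rho\,(1+yz_{ij}) & \text{if } s=s_j+s_i,\ i<j,\\
(1+yz_{jj})^\rho & \text{for all other } s\in[s_j,2s_j),\\
1&\text{otherwise.}
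\end{cases}$$

Every $g_s$ has constant term one. Its degree is at most $\max\{\binom a2,\rho+a,\rho+1\}$, which is less than $p$. Writing $g_s=\sum_{h<p}g_{s,h}\,y^h$, we have

$$g_s(y)^{p^s}=\sum_{h<p}g_{s,h}^{\,p^s}\,y^{hp^s}.$$

By the uniqueness of base-$p$ expansions, each power of $y$ arises in at most one way when these polynomials are multiplied out. For a finite set $U$ of nonnegative multiples of $f$, the coefficient of $y^{\sum_{s\in U}p^s}$ in $Y$ is therefore $\prod_{s\in U}g_{s,1}$.

For $i<j$ we have $g_{s_j+s_i,1}=\rho z_{jj}+z_{ij}$ and $g_{s_j+2s_i,1}=\rho z_{jj}$. So the coefficient of $y^{e(J)}$ in $Y$ is

$$\prod_{ij\in E(F)\setminus J}(\rho z_{jj}+z_{ij})\ \prod_{ij\in J}\rho z_{jj}.$$

Summing over $J$ with signs $(-1)^{|J|}$ gives $\prod_{ij\in E(F)}z_{ij}$. Finally, multiply by $\prod_u q_{\chi(u)}\prod_j q_{\phi(j)}$. The sum over $\chi$ contributes the factor one, and the sum over $\phi$ gives the density of $F$. □

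To return to the real numbers we need Grothendieck's theorem on generic freeness.

**Theorem 3 ([10, Theorem 14.4]).** *If $A$ is a finitely generated algebra over a Noetherian domain $A_0$, then there is a nonzero $g\in A_0$ such that $A[1/g]$ is a free $A_0[1/g]$-module.*

Theorem 2 concerns very special network sizes, but it provides one in the residue class of any given $a$ modulo any large prime. The following lemma turns this into a statement about every large size separately. For a ring homomorphism $\eta\colon S\to\mathbb R$ and $D\in S[x]$, we write $D^\eta\in\mathbb R[x]$ for the image of $D$.

**Lemma 2.** *Let $S$ be a finitely generated commutative ring, $\mathcal D\subseteq S[x]$, and $\mathcal T\subseteq S$. For a positive integer $n$, let $I_n$ be the set of elements of $S$ that have a positive integer multiple in the ideal generated by $\{D(n):D\in\mathcal D\}$. Assume the following.*

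> *$(\ast)$ For every $\Delta\in\mathcal T$, every integer $a\ge0$, and all sufficiently large primes $p$: if a homomorphism from $S$ to a finite field of characteristic $p$ vanishes on $I_n$ for all positive $n\equiv a\pmod p$, then it vanishes at $\Delta$.*

*Then there are a finite set $\mathcal D_0\subseteq\mathcal D$ and an integer $x_0$ with the following property. If a homomorphism $\eta\colon S\to\mathbb R$ and a real number $\xi\ge x_0$ satisfy $D^\eta(\xi)=0$ for all $D\in\mathcal D_0$, then $\eta$ vanishes on $\mathcal T$.*

*Proof.* The ring $S[x]$ is Noetherian. So the ideal $I$ generated by $\mathcal D$ is generated by a finite subset $\mathcal D_0$, and only finitely many primes are minimal over $I$. Call such a prime $\mathfrak p$ *exceptional* if the map $\mathbb Z[x]\to S[x]/\mathfrak p$ is not injective, and in that case select a nonzero polynomial in its kernel. Let $x_0$ exceed all real roots of the selected polynomials.

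Let $\eta$ and $\xi$ be as in the statement. The kernel of the map $S[x]\to\mathbb R$, $D\mapsto D^\eta(\xi)$, is a prime ideal containing $I$. It thus contains a prime $\mathfrak p$ that is minimal over $I$. Since $\xi\ge x_0$, this prime is not exceptional. It suffices to show $\mathcal T\subseteq\mathfrak p$.

Suppose that $\Delta\in\mathcal T\setminus\mathfrak p$. Then $A=(S[x]/\mathfrak p)[1/\Delta]$ is a finitely generated domain containing $\mathbb Z[x]$. By Theorem 3 there is a nonzero $g\in\mathbb Z[x]$ such that $A'=A[1/g]$ is free over $\mathbb Z[x][1/g]$. Its basis is nonempty because $A'$ is a domain. Choose an integer $a\ge0$ with $g(a)\ne0$. Then choose a prime $p$ that does not divide $g(a)$ and is large enough for $(\ast)$.

Let $n\equiv a\pmod p$ be positive. Then $p$ does not divide $g(n)$, and $A'/(x-n)$ is a nonzero free module over $\mathbb Z[1/g(n)]$. In particular its additive group is torsion-free. The natural map $S\to A'/(x-n)$ sends every $D(n)$ with $D\in\mathcal D$ to zero, so it vanishes on all of $I_n$.

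The further quotient

$$\bar A=A'/(p,\,x-n)=A'/(p,\,x-a)$$

does not depend on $n$. It is free over $\mathbb F_p$ with a nonempty basis, so it is a nonzero finitely generated $\mathbb F_p$-algebra. By the Nullstellensatz, its quotient by a maximal ideal is a finite field $\mathbb F$.

The composite map $S\to\mathbb F$ vanishes on $I_n$ for all positive $n\equiv a\pmod p$. It does not vanish at $\Delta$, which is a unit in $A'$. This contradicts $(\ast)$. □

These results combine into the main theorem.

**Theorem 4.** *For all $K,k$ there are integers $m\ge1$ and $n_0\ge2$ such that the following holds for all $\theta,\theta'\in\Theta_{K,k}$. If for some real $x\ge n_0$*

$$B_e(\theta;x)=B_e(\theta';x)\qquad(e=1,\dots,m),$$

*then $\theta$ and $\theta'$ are equivalent. In particular, they are equivalent if the edge counts of $\mathcal G(n,\theta)$ and $\mathcal G(n,\theta')$ have the same first $m$ moments for a single $n\ge n_0$.*

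*Proof.* Take the polynomial ring over $\mathbb Z$ whose variables are the entries of two profiles $\theta,\theta'$ with symmetric matrices. Let $S$ be its quotient by the relations saying that every weight vector sums to one. A homomorphism from $S$ to a field is then the same as a pair of profiles over that field. Put

$$\mathcal D=\bigl\{(2e)!\,\bigl(B_e(\theta;x)-B_e(\theta';x)\bigr):e\ge0\bigr\},\qquad 
\mathcal T=\bigl\{t(F,\theta)-t(F,\theta'):F\text{ a graph}\bigr\}.$$

By (1.2) we have $\mathcal D\subseteq S[x]$, because $(2e)!\binom xv\in\mathbb Z[x]$ for $v\le2e$. Moreover, $I_n$ contains $B_e(\theta;n)-B_e(\theta';n)$ for every $e$.

To verify $(\ast)$, fix $F$, $a$, and a prime $p>a^2+2$. A homomorphism as in $(\ast)$ gives two profiles over a finite field whose values $B_e(\,\cdot\,;n)$ agree for all $e$ and all positive $n\equiv a\pmod p$. The size $n$ in Theorem 2 is among these. By (1.3), the two profiles have the same density of $F$, as required.

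Now apply Lemma 2. Take $n_0=\max\{x_0,2\}$, and let $m\ge1$ bound the indices $e$ that occur in $\mathcal D_0$. The hypothesis of the theorem then implies $t(F,\theta)=t(F,\theta')$ for all $F$, and Lemma 1 completes the proof. □

Any two finite mixtures of step graphons lie in a common $\Theta_{K,k}$. This answers the question of Sós within that class.

**Corollary 1.** *If the $n$-vertex samples of two step graphons have equally distributed edge counts for infinitely many $n$, then the graphons are weakly isomorphic. Under the same condition, two finite mixtures of step graphons are equivalent.*

Because Theorem 4 holds for real $x$, it can be made quantitative uniformly in the network size.

**Theorem 5.** *Fix $K,k$, and let $m,n_0$ be as in Theorem 4. There is a constant $C$ such that the following holds for all $n\ge n_0$, all $\varepsilon,\zeta\in(0,1)$, and all $\theta\in\Theta_{K,k}$. Given the edge counts of an ensemble of*

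$$N\ge(n/\varepsilon)^C\ln(2/\zeta)$$

*networks with $n$ vertices and profile $\theta$, Algorithm 1 with $T=\lceil(n/\varepsilon)^C\rceil$ achieves $d(\theta,\hat\theta)<\varepsilon$ with probability at least $1-\zeta$. Its running time is polynomial in $N$, $n$, and $1/\varepsilon$. Admissible values of $m,n_0,C$ can be computed from $K$ and $k$.*

*Proof.* For real $u\ge n_0$ consider the compact set of triples $(\theta,\theta',x)$ with $n_0\le x\le u$ and $d(\theta,\theta')\ge1/u$. Let $\mu(u)$ be the largest number in $[0,1]$ that bounds $\max_{e\le m}|B_e(\theta;x)-B_e(\theta';x)|$ from below on this set. Theorem 4 and compactness give $\mu(u)>0$.

The function $\mu$ is nonincreasing, and it is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function on a half-line is eventually bounded by a power of its argument [4, Proposition 2.6.1]. Applying this to $1/\mu$, and using monotonicity and $n_0\ge2$ for small $u$, we obtain an integer $L$ such that

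$$n_0\le x\le u\ \text{ and }\ d(\theta,\theta')\ge1/u\quad\Longrightarrow\quad\max_{e\le m}|B_e(\theta;x)-B_e(\theta';x)|\ge u^{-L}. \tag{1.4}$$

Put $\gamma=(\varepsilon/n)^L$. Each $\hat B_e$ has expectation $B_e(\theta;n)$ and is an average of $N$ independent variables with values in $[0,n^{2m}]$. By Hoeffding's inequality, all $m$ estimates are within $\gamma/4$ of their expectations, except with probability at most

$$2m\exp\bigl(-N\gamma^2/(8n^{4m})\bigr).$$

For large enough $C$ this is at most $\zeta$. Assume from now on that the estimates are this accurate.

There is a grid profile $\theta^\circ$ whose entries differ from those of $\theta$ by at most $1/T$. Couple the choice of the model, of the $n$ classes, and of the edges. This shows that $\mathcal G(n,\theta)$ and $\mathcal G(n,\theta^\circ)$ have total variation distance at most $(K+nk+n^2)/T$. For large enough $C$, their first $m$ binomial moments therefore differ by at most $\gamma/4$.

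The minimum in step 2 is thus at most $\gamma/2$, and

$$\max_{e\le m}|B_e(\hat\theta;n)-B_e(\theta;n)|\le3\gamma/4 .$$

Now (1.4) with $x=n$ and $u=n/\varepsilon$ gives $d(\theta,\hat\theta)<\varepsilon/n<\varepsilon$.

The grid has at most $(T+1)^{K(1+k+k^2)}$ points, and at each of them the algorithm evaluates $m$ fixed polynomials. This gives the running time.

For given integers $m,n_0,L$, the validity of (1.4) is a first-order sentence over the reals, and so it is decidable by Tarski's theorem. It also implies the conclusion of Theorem 4. Enumerating triples finds a valid one, and $C$ is obtained from it by the estimates above. □

The constants do not depend on $\theta$. The theorem therefore covers profiles that vary with $n$, including sparse ones, for which one takes $\varepsilon$ to be a negative power of $n$.

## 1.5 Guarantees for Fixed Class Sizes

We turn to the model of Sect. 1.3.3. For a symmetric $b\times b$ matrix $P$ and a spectrum $\lambda$, let $\mathbb P_{\ell,P}(\lambda)$ be the probability that the random graph on $[b]\times[\ell]$ has spectrum $\lambda$. This is a polynomial in the entries of $P$ with integer coefficients, so it can be evaluated over any commutative ring. The counterpart of Theorem 2 recovers the densities of the matrix of odds.

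**Theorem 6.** *Let $F$ be a graph on $[r]$, $r\ge2$, without isolated vertices. Let $a\ge0$ and $b\ge1$ be integers, and let $\mathbb F$ be a finite field of characteristic $p>r+1$. There are a positive integer $\ell\equiv a\pmod p$ and a spectrum $\lambda$ such that every symmetric $P\in\mathbb F^{b\times b}$ with no entry equal to one satisfies*

$$\mathbb P_{\ell,P}(\lambda)=\sum_{\phi\colon[r]\to[b]}\ \prod_{ij\in E(F)}O_{\phi(i)\phi(j)},\qquad\text{where } O_{\alpha\beta}=\frac{P_{\alpha\beta}}{1-P_{\alpha\beta}}. \tag{1.5}$$

*Proof.* Let $|\mathbb F|=p^f$. Since $p$ is odd, the Chinese remainder theorem gives an integer $a'\ge0$ with $a'\equiv a\pmod p$ and $a'\equiv-r\pmod{2(p^f-1)}$. We take

$$\ell=a'+Q_1+\dots+Q_r,$$

where $Q_1,\dots,Q_r>1$ are powers of $p^{2f}$ that are chosen below. Each $Q_j$ is congruent to one modulo $2(p^f-1)$. Hence $\ell\equiv a\pmod p$, and $2(p^f-1)$ divides $\ell$.

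Partition each set $\{\alpha\}\times[\ell]$ into *cells*: $a'$ single vertices, which have *level* zero, and for each $j\in[r]$ one cell $V_{\alpha j}$ of level $j$ and size $Q_j$. For a graph $H$ whose vertices are the cells, define

$$W_h^H(z_1,\dots,z_r)=\sum\ \prod_{i=1}^h z_{\operatorname{level}(c_i)},\qquad z_0=1,$$

where the sum is over all closed walks $c_1,\dots,c_h,c_1$ in $H$.

The polynomials $W_2^H$ and $W_4^H$ form a finite family that does not depend on the $Q_j$. A nonzero polynomial cannot vanish on a product of infinite sets. We can therefore choose $Q=(Q_1,\dots,Q_r)$ so that distinct polynomials of this family take distinct values at $Q$.

For $\phi\colon[r]\to[b]$, let $H_\phi$ be the graph on the cells whose edges are $V_{\phi(i)i}V_{\phi(j)j}$ for $ij\in E(F)$. Let $G_\phi$ be its *blow-up*, the graph on $[b]\times[\ell]$ in which two vertices are adjacent exactly when their cells are. The graphs $G_\phi$ are isomorphic to each other, and they are distinct because $F$ has no isolated vertex. Let $\lambda$ be their common spectrum. Their adjacency matrices have at most $r$ distinct nonzero rows, so $\lambda$ has at most $r$ nonzero entries.

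Let $\Gamma$ be the $p$-group that rotates all cells independently. We claim that the $G_\phi$ are the only $\Gamma$-invariant graphs with spectrum $\lambda$.

Let $G$ be such a graph, with adjacency matrix $M$. Each $\sigma\in\Gamma$, viewed as a permutation matrix, commutes with $M$. It therefore acts on the rational column space of $M$, which has dimension at most $r<p-1$. The minimal polynomial of this action divides $z^{p^s}-1$ for some $s$. That polynomial is squarefree, and its irreducible factors over $\mathbb Q$ other than $z-1$ have degree at least $p-1$. So the action is trivial, that is, $\sigma M=M$.

Vertices in a common cell thus have identical rows in $M$. As $M$ is symmetric with zero diagonal, $G$ is the blow-up of a graph $H$ on the cells, and $\operatorname{tr}M^h=W_h^H(Q)$. By the choice of $Q$, the graph $H$ has the same polynomials $W_2$ and $W_4$ as the graphs $H_\phi$.

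The identity $W_2^H=2\sum_{ij\in E(F)}z_iz_j$ shows that $H$ has exactly one edge between levels $i$ and $j$ for each $ij\in E(F)$, and no other edge. Now let $j$ and $j'$ be distinct neighbors of $i$ in $F$. The monomial $z_i^2z_jz_{j'}$ occurs in $W_4^{H_\phi}$ and hence in $W_4^H$. Since no edge lies within a level, $H$ has a closed walk through levels $i,j,i,j'$ in this order. Its two cells of level $i$ coincide, because only one edge joins levels $i$ and $j$.

So all edges of $H$ that meet level $i$ meet it in the same cell. This means $H=H_\phi$ for some $\phi$, which proves the claim.

Over $\mathbb F$, the probability of a graph equals the product of the odds of its edges times

$$\prod_{\alpha<\beta}(1-P_{\alpha\beta})^{\ell^2}\prod_\alpha(1-P_{\alpha\alpha})^{\binom\ell2}.$$

This factor is one, since the bases are nonzero and $p^f-1$ divides both exponents. The group $\Gamma$ preserves probabilities and spectra. By the orbit principle and the claim,

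$$\mathbb P_{\ell,P}(\lambda)=\sum_\phi\prod_{ij\in E(F)}O_{\phi(i)\phi(j)}^{\,Q_iQ_j}.$$

Each $Q_iQ_j$ is a power of $p^f$, so this is (1.5). □

To apply Lemma 2 we need polynomial dependence on $\ell$. The product $\prod_i\operatorname{tr}M^{h_i}$ counts tuples of closed walks. Sorting the possible tuples by the set of second coordinates that they visit gives

$$C_{\mathbf h}(\theta;\ell)=\sum_{v\le|\mathbf h|}\binom\ell v\,c_{\mathbf h,v}(\theta),$$

where the $c_{\mathbf h,v}$ are integer polynomials in the entries of $w,P^1,\dots,P^K$. As before, this defines $C_{\mathbf h}(\theta;x)$ for real $x$.

**Theorem 7.** *For all $K,b$ there are computable integers $m$, $\ell_0\ge2$, and $C$ with the following properties.*

*(a) If $\theta,\theta'\in\Theta^*_{K,b}$ satisfy $C_{\mathbf h}(\theta;x)=C_{\mathbf h}(\theta';x)$ for some real $x\ge\ell_0$ and all $|\mathbf h|\le m$, then they are equivalent. In particular, for any single $\ell\ge\ell_0$, the law of the spectrum of $\mathcal G^*(\ell,\theta)$ determines $\theta$ within $\Theta^*_{K,b}$ up to equivalence.*

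*(b) If $n=b\ell$ with $\ell\ge\ell_0$, and all edge probabilities are at most $1-\varepsilon$, then the algorithm of Sect. 1.3.3 has the sample size, accuracy, and running time guarantees of Theorem 5.*

*Proof.* (a) Take the polynomial ring over $\mathbb Z$ in the entries of $w,w'$ and of the symmetric matrices $P^c,P'^c$. Let $S$ be obtained from it by imposing $\sum_c w_c=\sum_c w'_c=1$ and inverting all $1-P^c_{\alpha\beta}$ and $1-P'^c_{\alpha\beta}$. This ring is finitely generated, and every pair of profiles in $\Theta^*_{K,b}$ defines a homomorphism $S\to\mathbb R$.

Let $\mathcal D$ consist of the polynomials $|\mathbf h|!\,(C_{\mathbf h}(\theta;x)-C_{\mathbf h}(\theta';x))$. Write $\hom(F,O)$ for the right side of (1.5). Let $\mathcal T$ consist of the elements

$$\Delta_F=\sum_c w_c\hom(F,O^c)-\sum_c w'_c\hom(F,O'^c)$$

for the graphs $F$ allowed in Theorem 6.

For fixed $\ell$ there are finitely many possible spectra, and they are distinguished by the integer vectors $(\operatorname{tr}M^h)_{h\le b\ell}$. By interpolation, the indicator of any one spectrum $\lambda$ is a polynomial in these traces with rational coefficients. Taking expectations gives a polynomial identity in the edge probabilities. After clearing denominators, it shows that

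$$\sum_c w_c\,\mathbb P_{\ell,P^c}(\lambda)-\sum_c w'_c\,\mathbb P_{\ell,P'^c}(\lambda)\in I_\ell .$$

Theorem 6 therefore yields $(\ast)$. By Lemma 2 there are $m$ and $\ell_0$ for which the hypothesis of (a) forces $\Delta_F=0$ for all these $F$.

Choose $\kappa>0$ so small that all entries of the matrices $\kappa O^c$ and $\kappa O'^c$ lie in $[0,1]$. Replace every edge probability $z$ in $\theta$ and $\theta'$ by $\kappa z/(1-z)$. The densities of $F$ in the two resulting profiles differ by $\kappa^{|E(F)|}b^{-r}\Delta_F=0$. Isolated vertices do not affect densities, so these profiles are equivalent by Lemma 1. The replacement is injective on $[0,1)$, so it commutes with reduction and both preserves and reflects equivalence. Hence $\theta$ and $\theta'$ are equivalent.

(b) Repeat the proof of Theorem 5 with the $C_{\mathbf h}$ in place of the $B_e$ and with $\ell_0$ in place of $n_0$. In the definition of $\mu(u)$ and in (1.4), restrict both profiles to uniform class weights and to edge probabilities at most $1-1/u$. The resulting sets are compact and semialgebraic and grow with $u$, and $\mu(u)>0$ by (a). The analogue of (1.4) follows, as does the computability of the constants.

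There are fewer than $2^m$ statistics, each with values in $[0,n^m]$, so Hoeffding's inequality applies as before. Rounding edge probabilities down keeps $\theta^\circ$ in the search space. The conclusion follows with $x=\ell$ and $u=n/\varepsilon$. □

## 1.6 Examples and Limits

### 1.6.1 Cospectral Role Graphs

The Shrikhande graph and the $4\times4$ rook's graph are non-isomorphic strongly regular graphs with parameters $(16,6,2,2)$. Turn each into a role graph with 16 classes of equal weight, using probability $2/3$ on edges and $1/3$ elsewhere. The two role graphs are inequivalent, but their matrices are cospectral, so the guarantee of [6] does not apply. They also share all expected degrees, and given the classes every pair of vertices has variance $2/9$.

With random class memberships, Theorem 4 shows that their edge count distributions differ for every large $n$. With fixed class sizes, the edge count distributions coincide, since they depend only on the multiset of probabilities of the vertex pairs. Theorem 7 shows that the laws of the spectra still differ for every large $\ell$.

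The restriction to probabilities below one in Theorem 7 cannot be omitted. Take for $P$ the adjacency matrix of the star $K_{1,4}$, and for $P'$ that of a four-cycle with an isolated vertex. These inequivalent models generate deterministic graphs, both with nonzero eigenvalues $\pm2\ell$.

### 1.6.2 Infinitely Many Roles

A classical fact shows that finiteness of the number of roles matters. Give each vertex an interval with two independent uniform endpoints in $[0,1]$. In one model, join two vertices if their intervals cross, that is, overlap without either containing the other. In a second model, join them if their intervals are nested.

The endpoints induce a uniformly random perfect matching, whose numbers of crossings and of nestings are equally distributed [17, 12]. So the two models have the same edge count distribution for every $n$. Yet only the first produces induced five-cycles, since the second produces comparability graphs.

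This also indicates why finite fields are useful here. Identity (1.3) does not depend on $k$. If identities of this kind held over the reals for all $F$, they would extend by $L^1$-approximation to all graphons, contradicting the example.

## 1.7 Conclusion

For ensembles of large networks with boundedly many trends and roles and with random class memberships, the distribution of the edge count identifies all role graphs and their frequencies. For fixed class sizes and edge probabilities below one, the distribution of the spectrum does so. In both cases, cospectrality is no obstacle at the level of the ensemble.

These results describe the ensemble as a whole and do not assign individual networks to models. We have no explicit upper bounds on $m$, $n_0$, or the exponent $C$, so we make no claim that Algorithm 1 is practical. We also leave open whether a step graphon can share all its edge count distributions with a graphon that has infinitely many roles.

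## References

1. E. S. Allman, C. Matias, and J. A. Rhodes. Parameter identifiability in a class of random graph mixture models. *Journal of Statistical Planning and Inference*, 141:1719–1736, 2011.
2. M. Belkin and K. Sinha. Polynomial learning of distribution families. In *Proc. 51st IEEE Symp. on Foundations of Computer Science (FOCS'10)*, pages 103–112, 2010.
3. P. J. Bickel, A. Chen, and E. Levina. The method of moments and degree distributions for network models. *Annals of Statistics*, 39(5):2280–2301, 2011.
4. J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
5. C. Borgs, J. Chayes, and L. Lovász. Moments of two-variable functions and the uniqueness of graph limits. *Geometric and Functional Analysis*, 19(6):1597–1619, 2010.
6. U. Brandes, J. Lerner, U. Nagel, and B. Nick. Structural trends in network ensembles. In *Complex Networks*, Studies in Computational Intelligence 207. Springer, 2009.
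7. O. Cooley, M. Kang, and O. Pikhurko. On a question of Vera T. Sós about size forcing of graphons. *Acta Mathematica Hungarica*, 168:1–26, 2022.
8. E. Csóka. On the graph limit question of Vera T. Sós. arXiv:1504.02755, 2015.
9. J. Dörfler, M. Roth, J. Schmitt, and P. Wellnitz. Counting induced subgraphs: An algebraic approach to #W[1]-hardness. In *Proc. 44th Intl. Symp. on Mathematical Foundations of Computer Science (MFCS'19)*, 2019.
10. D. Eisenbud. *Commutative Algebra with a View Toward Algebraic Geometry*. Springer, 1995.
11. A. Grzesik, D. Král', and O. Pikhurko. Forcing generalised quasirandom graphs efficiently. *Combinatorics, Probability and Computing*, 33:16–31, 2024.
12. A. Kasraoui and J. Zeng. Distribution of crossings, nestings and alignments of two edges in matchings and partitions. *Electronic Journal of Combinatorics*, 13:R33, 2006.
13. L. Lovász. *Large Networks and Graph Limits*. American Mathematical Society, 2012.
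14. L. Lovász and V. T. Sós. Generalized quasirandom graphs. *Journal of Combinatorial Theory, Series B*, 98:146–163, 2008.
15. S. S. Mukherjee, P. Sarkar, and L. Lin. On clustering network-valued data. In *Advances in Neural Information Processing Systems 30*, 2017.
16. R. L. Rivest and J. Vuillemin. On recognizing graph properties from adjacency matrices. *Theoretical Computer Science*, 3:371–384, 1976.
17. M. de Sainte-Catherine. *Couplages et Pfaffiens en combinatoire, physique et informatique*. PhD thesis, Université de Bordeaux I, 1983.
18. J.-P. Serre. How to use finite fields for problems concerning infinite fields. *Contemporary Mathematics*, 487:183–193, 2009.
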